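# Identification of Potentials from One Orbit: The Critical Growth Exponent of the Gibbs Constants Is One

Claude

*Autonomous unpublished manuscript*

We ask how far the Gibbs inequality can be relaxed before a single sample ceases to reveal the potential. The potential is only assumed continuous, and the constants in the inequality may grow with the length $n$ of the cylinder. If they are $O(n)$ and the grammar has the specification property, one explicit procedure recovers almost surely the admissible words and the equivalence class of the potential. If growth $n\exp((\log n)^{3/4})$ is allowed, identification fails already on the full shift: no nonconstant function of the equivalence class, continuous on the space of all continuous potentials of zero pressure, can be consistently estimated. In particular, for ergodic sources on the full shift with constants $O(n^\alpha)$, relative entropies with respect to the source and Rényi entropies of order $q\ne0,1$ can be consistently estimated if and only if $\alpha\le1$.

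**KEY WORDS:** Weak Gibbs measures; identification of potentials; relative entropy; grammars.

## 1. INTRODUCTION

A symbolic sequence recorded from a dynamical system is often modelled by a grammar, which says which words may occur, and a potential, which says how often. The potential $\phi$, taken with zero pressure, is tied to the law $\mu$ of the sequence by the Gibbs inequality

$$b_n^{-1}\le \frac{\mu[x_1\cdots x_n]}{\exp S_n\phi(x)}\le a_n. \tag{1}$$

The potential contains more than the frequencies of common words. It gives the exponential cost of every rare behaviour, and therefore relative entropies and Rényi entropies. This is a main reason for trying to recover it from data.

In ref. 1, Chazottes, Floriani and Lima studied this problem for Hölder potentials, where $a_n$ and $b_n$ are bounded.⁽²⁾ Their work followed that of Collet, Galves and Lopes⁽³⁾ on grammars. They proved a relative ergodic theorem and deduced that each wrong potential is eventually excluded. They stressed that exclusion alone does not identify the right potential, and they obtained identification for a given finite range. Later consistency results, such as those of refs. 4 and 5, concern parametrized families of Hölder potentials.

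The relative ergodic theorem needs much less. Its proof works whenever $a_n$ and $b_n$ are subexponential, that is, for the weak Gibbs measures introduced by Yuri⁽⁶⁾ for intermittent systems. Large deviation theory extends to these measures too.⁽⁷⁾ The statistical theory has not followed. The estimator of relative entropy of Ziv and Merhav,⁽⁸⁾ and those based on waiting times, have been justified beyond Markov sources under mixing or decoupling conditions.⁽⁹˒¹⁰⁾ Cuneo and Raquépas⁽¹¹⁾ point out that the weak Gibbs property does not seem to imply conditions of this kind. This leaves the question whether inequality (1) by itself makes the potential observable.

We show that the answer changes abruptly when the growth exponent of the constants crosses one.

* Suppose that $a_n=O(n)$, that $b_n$ is subexponential, and that the grammar has the specification property. A procedure that knows none of these data recovers the admissible words and the equivalence class of $\phi$ almost surely (Theorem 1).
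* Allow $a_n$ and $b_n$ to be of order $n\exp((\log n)^{3/4})$, on the full shift. Consider a function of the equivalence class that is continuous on all continuous potentials of zero pressure. If it can be consistently estimated, even in probability, then it is constant (Theorem 3).

The second statement holds even for sources isomorphic to Bernoulli shifts. For these, the scheme of Ornstein and Weiss⁽¹²⁾ reconstructs the measure in the $\bar d$ metric. Thus a sample can reveal a process in their sense and still hide its potential.

The positive result rests on an energy–entropy argument in the tradition of Thouless⁽¹³⁾ and of Simon and Sokal.⁽¹⁴⁾ Related uniqueness theorems are due to Berbee⁽¹⁵⁾ and Pavlov.⁽¹⁶⁾ The latter covers potentials whose Birkhoff sums oscillate by $o(\log n)$ on cylinders. We need to reach the borderline $a_n=O(n)$, and to obtain a uniform rate in the ergodic theorem there.

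The negative result follows the familiar plan of deceiving an estimator at an infinite sequence of times; see refs. 12, 17 and 18. The difficulty is to preserve both sides of (1), with nearly linear constants, for every word. Heavy-tailed renewals, as in Hofbauer's examples,⁽¹⁹⁾ and mixtures over switching times, as in source coding,⁽²⁰⁾ are our starting point. The new ingredient is a hierarchy of random clocks whose Gibbs constants do not depend on how long the deception lasts.

Section 2 fixes notation and lists the results we quote. Section 3 proves the uniform ergodic theorem, and Section 4 applies it to identification. Section 5 contains the constructions used in Section 6 to prove impossibility. Section 7 records what remains open.

## 2. MEMORANDUM

### 2.1. Words, Grammars, and Potentials

Let $\mathcal A$ be a finite alphabet with at least two letters, $\Omega=\mathcal A^{\mathbb N}$, and $\sigma$ the shift. We write $x_a^b=x_a\cdots x_b$. A word $w$ has length $|w|$, and its cylinder has measure $\mu[w]$. A factor of $w$ is a block of consecutive letters of $w$.

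A *grammar* is a nonempty closed set $X\subset\Omega$ with $\sigma X\subset X$. A word is admissible if it occurs in a point of $X$. The grammar has *specification with gap $g$* if, for any admissible $u,v$, there is a word $s$ of length $g$ such that $usv$ is admissible. Every mixing subshift of finite type, of any order, has this property.

A *potential* is a continuous function on $X$. Put $S_nf=\sum_{i<n}f\circ\sigma^i$ and $A_nf=S_nf/n$. The supremum norm is $\|f\|$, and

$$\|f\|_*=\sup_\eta\Big|\int f\,d\eta\Big|,$$

where $\eta$ runs over the invariant probability measures on $X$. Two potentials are *equivalent* if $\|\phi-\psi\|_*=0$. For example, $\phi$ and $A_m\phi$ are equivalent.

The pressure is $P(\phi)=\lim n^{-1}\log\sum_{|w|=n}\sup_{[w]}e^{S_n\phi}$, the sum being over admissible words. We denote by $\mathcal Z$ the set of potentials on $\Omega$ with zero pressure, equipped with the pseudometric $\|\phi-\psi\|_*$.

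If $f$ depends only on the first $r$ letters, we put

$$\Sigma_f(w)=\sum_{i=1}^{|w|-r+1}f(w_i^{i+r-1}),$$

an empty sum being zero. Then $|\Sigma_f(uv)-\Sigma_f(u)-\Sigma_f(v)|\le r\|f\|$.

### 2.2. Weak Gibbs Measures

An invariant probability measure $\mu$ on $X$ is *weak Gibbs* for $\phi$ if (1) holds for all $x\in X$ and $n\ge1$, with $a_n,b_n\ge1$ and $\log(a_nb_n)=o(n)$. This forces $P(\phi)=0$. For every invariant $\eta$ on $X$, with entropy $h(\eta)$, it also gives

$$h(\eta\mid\mu):=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\eta[w]\log\frac{\eta[w]}{\mu[w]}=-h(\eta)-\int\phi\,d\eta. \tag{2}$$

So $\mu$ determines the equivalence class of $\phi$. Estimating $\phi$ in $\|\cdot\|_*$ amounts to estimating $h(\eta\mid\mu)$ uniformly in $\eta$.

Throughout,

$$\Gamma_n=n\exp\big((\log n)^{3/4}\big).$$

### 2.3. Results Used Without Proof

**(F1)** (Ref. 21.) We have $P(\phi)=\max_\eta\{h(\eta)+\int\phi\,d\eta\}$. Entropy is affine and upper semicontinuous, and the invariant measures form a Choquet simplex. For continuous $f$, $\min_xA_mf(x)\to\min_\eta\int f\,d\eta$.

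**(F2)** (Ref. 2.) For Hölder $\phi\in\mathcal Z$, exactly one invariant measure $\mu_\phi$ satisfies (1) with bounded constants. We call it a *Hölder Gibbs measure*. It is weak Bernoulli, and it is the only invariant $\eta$ with $h(\eta\mid\mu_\phi)=0$. For some $D$ and all words $u,v$,

$$D^{-1}\mu_\phi[u]\mu_\phi[v]\le\mu_\phi[uv]\le D\mu_\phi[u]\mu_\phi[v]. \tag{3}$$

**(F3)** (Ref. 22.) A *B-process* is a process isomorphic to a Bernoulli shift. Weak Bernoulli processes are B-processes. If ergodic measures converge to a B-process weakly and in entropy, they converge to it in $\bar d$. A $\bar d$-Cauchy sequence of B-processes converges, in $\bar d$ and weakly, to a B-process.

**(F4)** On a Choquet simplex, if an upper semicontinuous convex function lies below a lower semicontinuous concave function, then a continuous affine function lies between them.⁽²³⁾ Every continuous affine function of the invariant measures has the form $\eta\mapsto\int\phi\,d\eta$ with $\phi$ continuous.⁽²⁴⁾

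## 3. A UNIFORM ERGODIC RESULT

In this section $X$ has specification with gap $g$, and $P(\phi)=0$. The invariant measure $\mu$ on $X$ is only assumed to satisfy, for some $c\ge1$,

$$\mu[x_1^n]\le cn\exp S_n\phi(x)\qquad(x\in X,\ n\ge1). \tag{4}$$

**Proposition 1.** There is a constant $K$, depending only on $c$, $g$ and $\|\phi\|$, with the following property. If $f$ depends on the first $r$ letters, $\|f\|\le1$ and $\int f\,d\mu=0$, then for $n\ge3$

$$\int|A_nf|\,d\mu\le K\Big(\frac r{\log\log n}\Big)^{1/3}. \tag{5}$$

In particular $\mu$ is ergodic.

### 3.1. Rising and Falling Words

Fix $\Lambda\ge r$. Call an admissible word $w$ with $|w|\ge\Lambda$ *rising* if $\Sigma_f(u)>0$ for

* every prefix and every suffix $u$ of $w$ with $|u|\ge r$, and
* every factor $u$ of $w$ with $|u|\ge\Lambda$.

Define *falling* words by replacing $f$ with $-f$. Put

$$W_+=\sum_{w\text{ rising}}\frac{\mu[w]}{|w|},\qquad W_-=\sum_{w\text{ falling}}\frac{\mu[w]}{|w|}.$$

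**Lemma 1.** We have $\min(W_+,W_-)\le K_0r$, where $K_0=2(1+g)ce^{g\|\phi\|}$.

**Proof.** It suffices to treat the sums restricted to $|w|\le M$, for arbitrary $M$. For each sequence $w_1,\dots,w_{2m}$ of such words, alternately rising and falling, choose connecting words of length $g$ so that

$$v=w_1s_1w_2\cdots s_{2m-1}w_{2m}$$

is admissible. We bound the number of sequences giving the same $v$.

Take two of them. Let $I_i$ and $I_i'$ be the intervals occupied by their $i$th words, with right ends $e_i$ and $e_i'$. If $i-j$ is odd, then $|I_i\cap I_j'|<r$. Indeed, a nonempty intersection is either one of the two intervals, and so has length at least $\Lambda$, or a prefix of one and a suffix of the other. If its length were at least $r$, its sum $\Sigma_f$ would be both positive and negative.

We claim that $|e_i-e_i'|<r+g$ for all $i$. This is clear for $i=2m$. Let $i<2m$ be the first index where it fails, say $e_i'\ge e_i+r+g$. The interval $I_i'$ starts no later than $I_{i+1}$, because either $i=1$ or $e'_{i-1}<e_{i-1}+r+g\le e_i$. So $I_i'$ contains the first $r$ positions of $I_{i+1}$, a contradiction. Hence at most $(2r+2g)^{2m}$ sequences give the same $v$.

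For $x\in[v]\cap X$, inequality (4) gives

$$\exp S_{|v|}\phi(x)\ge\prod_{i=1}^{2m}\frac{\mu[w_i]}{ce^{g\|\phi\|}|w_i|}.$$

Summing over all sequences, we obtain

$$(W_+W_-)^m\le(K_0r)^{2m}\sum_{|v|\le2m(M+g)}\sup_{[v]}e^{S_{|v|}\phi}.$$

The last sum is $e^{o(m)}$ because $P(\phi)=0$. Let $m\to\infty$. ■

### 3.2. Proof of Proposition 1

Fix $0<\varepsilon<1$. Let $J$ be the least integer larger than $32K_0r/\varepsilon^3$, and put $R=2^{J+1}\lceil16/\varepsilon\rceil$. For $L=R^i$ and $M=RL$,

$$\|A_Lf\|_2^2-\|A_Mf\|_2^2=\frac1R\sum_{j<R}\|A_Lf\circ\sigma^{jL}-A_Mf\|_2^2.$$

These differences sum over $i$ to at most one. So one of them, with $1\le i\le\lceil R/\varepsilon^3\rceil$, is at most $\varepsilon^3/R$. Fix this $i$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ all $R$ block averages lie within $\varepsilon$ of $A_Mf$.

Suppose that $\int|A_Mf|\,d\mu\ge8\varepsilon$. Since $A_Mf$ has mean zero and is bounded by one, $\mu\{A_Mf\ge2\varepsilon\}\ge2\varepsilon$. Thus the event $E$ that all $R$ block averages are at least $\varepsilon$ has probability at least $\varepsilon$. For $x\in E$, the sums $s_k=S_kf(x)$ satisfy

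$$s_b-s_a\ge\varepsilon(b-a)-4L\qquad(0\le a\le b\le M). \tag{6}$$

Put $d=\lceil16/\varepsilon\rceil L$ and $\Lambda=d+r-1$. Then $M=2^{J+1}d$ and $d\ge r$. Call $a$ *low* if $s_k>s_a$ for $a<k\le M$. Call $b$ *high* if $s_k<s_b$ for $0\le k<b$.

The running maximum of $(s_k)$ increases only at high points, each time by at most one. By (6), it increases by at least $\varepsilon u-8L$ over any interval $(t,t+u]\subset[0,M]$. If $u\ge d$, this interval therefore contains at least $\varepsilon u/2$ high points. In the same way, $[t,t+u)$ contains at least $\varepsilon u/2$ low points.

If $a$ is low, $b$ is high and $b-a\ge d$, then $x_{a+1}^{b+r-1}$ is rising by (6), and its length is at most $2(b-a)$. There are at least $\varepsilon M/4$ low points $a<M/2$. For each of them and each $0\le j<J$, the high points in $(a+2^jd,\,a+2^{j+1}d]$ give rising words whose reciprocal lengths add up to at least $\varepsilon/8$. Consequently, on $E$,

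$$\sum_{a<M}\ \sum_{w\text{ rising}}\frac{1_{[w]}(\sigma^ax)}{|w|}\ge\frac{\varepsilon^2MJ}{32}.$$

Integration gives $W_+\ge\varepsilon^3J/32>K_0r$. The same argument for $-f$ gives $W_->K_0r$, contradicting Lemma 1.

Hence $\int|A_Mf|\,d\mu<8\varepsilon$. Splitting into blocks of length $M$ gives $\int|A_nf|\,d\mu\le9\varepsilon$ for $n\ge M/\varepsilon$. Finally, $M\le R^{R/\varepsilon^3+2}$, so $\log\log(M/\varepsilon)$ is at most a constant times $r/\varepsilon^3$. This proves (5). ■

## 4. IDENTIFICATION OF POTENTIALS AND GRAMMARS

For large $n$ put $r=r(n)=\lfloor\log\log\log\log n\rfloor$. For $|w|=r$, let $\hat\mu_n[w]$ be the frequency of $w$ among the $n-r+1$ factors of length $r$ of the sample. Define

$$\hat\phi_n(y)=\frac1r\log\hat\mu_n[y_1^r]. \tag{7}$$

Apart from boundary terms in the counting, this is equivalent to the average of the minimum relative entropy potentials of ranges $1,\dots,r$ found in ref. 1.

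**Theorem 1.** Let $X$ have specification, and let $\mu$ be weak Gibbs for $\phi$ on $X$ with $a_n=O(n)$. Almost surely:

1. for all large $n$, the words of length $r(n)$ seen in the sample are exactly the admissible ones;
2. $\|\hat\phi_n-A_{r(n)}\phi\|\to0$ on $X$, and hence $\|\hat\phi_n-\phi\|_*\to0$.

If $X$ is of finite type, of unknown order, the first assertion identifies $X$ exactly from some time on.

**Proof.** Fix a large $r$. Let $N_r$ be the first $n$ with $r(n)=r$, and put $m=\lfloor\sqrt{N_r}\rfloor$, so that $\log\log m\sim\exp(e^r)$. For $|w|=r$, let $f=1_{[w]}-\mu[w]$. If $k\ge N_r/2$, then

$$|A_kf|\le A_k(|A_mf|)+2m/k\le A_k(|A_mf|)+e^{-r^2}.$$

The maximal ergodic inequality and (5) give

$$\mu\Big\{\sup_{k\ge N_r/2}|A_kf|>2e^{-r^2}\Big\}\le Ke^{r^2}\Big(\frac r{\log\log m}\Big)^{1/3}.$$

The right side is summable over $w$ and $r$. So, almost surely, $|\hat\mu_n[w]-\mu[w]|\le2e^{-r^2}$ for all large $n$ and all $w$ of length $r=r(n)$.

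By the lower bound in (1), $\mu[w]\ge e^{-O(r)}$ uniformly over admissible $w$. Therefore $\hat\mu_n[w]/\mu[w]\to1$ uniformly over these words. The first assertion follows, and the second follows from (1). ■

**Corollary 1.** Assume the hypotheses of Theorem 1.

1. If $X=\Omega$ and $F$ is continuous on $\mathcal Z$, then $F(\hat\phi_n-P(\hat\phi_n))\to F(\phi)$ almost surely.
2. Let $y$ be a sample of any ergodic measure $\eta$ on $X$, and let $\hat h_n$ be an almost surely consistent entropy estimator, such as that of ref. 12. Then $-\hat h_n(y)-A_{n-r+1}\hat\phi_n(y)\to h(\eta\mid\mu)$ almost surely.

**Proof.** By (F1), $|P(\hat\phi_n)|\le\|\hat\phi_n-\phi\|_*$, which gives the first assertion. For the second, $A_{n-r+1}\hat\phi_n-A_n\phi$ tends to zero uniformly. Apply the ergodic theorem and (2). ■

## 5. CONSTRUCTIONS OF GIBBS MEASURES

From now on $X=\Omega$. Starting from a Hölder Gibbs measure $\mu$, we build a nearby measure with a different potential. We then build a third measure that imitates the second for as long as we wish, while its potential stays close to that of $\mu$.

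### 5.1. Cutting Words

For nonnegative functions $U,V$ on nonempty words, put

$$(U*V)[w]=\sum_{w=uv}U[u]V[v],\qquad R_tU=\sum_{j\ge0}t^jU^{*(j+1)}.$$

Thus $R_tU[w]$ sums over all ways of cutting $w$ into nonempty pieces, with weight $U$ for each piece and $t$ for each cut. Colouring the cuts in two colours shows that $R_sR_t=R_{s+t}$. We call $U$ *$D$-submultiplicative* if $U[uv]\le DU[u]U[v]$ for all $u,v$.

**Lemma 2.** Let $U>0$ be $D$-submultiplicative, $t>0$ and $V=R_tU$. Then

$$tV[u]V[v]\le V[uv]\le(D+t)V[u]V[v].$$

The limit $\psi(x)=\lim_n\log(V[x_1^n]/V[x_2^n])$ exists and is Hölder, and $t\le e^{S_n\psi(x)}/V[x_1^n]\le D+t$.

**Proof.** For the first inequalities, separate the terms with and without a cut between $u$ and $v$.

Normalize the terms of $V[w]$ to obtain a random set of cuts. Adding a cut multiplies a term by at least $t/D$. So each place is cut with conditional probability at least $p=t/(D+t)$, given all the other places.

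For $3\le n\le n'$, cut $x_1^n$ and $x_2^{n'}$ independently. They have no common cut with probability at most $(1-p^2)^{n-2}$. The same holds for $x_1^{n'}$ and $x_2^n$. Exchanging the parts to the right of the first common cut is a weight-preserving bijection between the remaining pairs. Hence

$$\frac{V[x_1^n]\,V[x_2^{n'}]}{V[x_1^{n'}]\,V[x_2^n]}=1+O\big((1-p^2)^n\big)$$

uniformly. So $\psi$ is an exponentially fast uniform limit of functions of $n$ letters, and is Hölder. The last assertion follows from $e^{S_n\psi(x)}=\lim_NV[x_1^N]/V[x_{n+1}^N]$. ■

### 5.2. Changing the Potential on Rare Words

**Proposition 2.** Let $\phi\in\mathcal Z$ be Hölder and $\mu=\mu_\phi$. Let $f$ depend on finitely many letters, with $f\ge-\varepsilon$ and $\int f\,d\mu<0$. There are a constant $D$ and, for all large integers $B$, Hölder potentials $\psi_B\in\mathcal Z$ with Gibbs measures $\mu_B$ such that:

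(i) $\mu_B$ is $D$-submultiplicative;

(ii) $\mu_B[w]\le D\mu[w]$ whenever $|w|\le B$;

(iii) $\limsup_{B\to\infty}\|\psi_B-(\phi-f)\|_*\le\varepsilon$.

It is essential that $D$ does not depend on $B$.

**Proof.** Let $f$ depend on $r$ letters, and let $D_0$ be the constant in (3). Define the penalty

$$\Pi(w)=\max\sum_u\big(\Sigma_f(u)-B\big),$$

the maximum being over all families, possibly empty, of factors $u$ occupying disjoint intervals of $w$. Directly from the definition,

$$\begin{gathered}\max(0,\Sigma_f(w)-B)\le\Pi(w)\le\Sigma_f(w)+\varepsilon|w|,\\ 0\le\Pi(uv)-\Pi(u)-\Pi(v)\le B+r\|f\|.\end{gathered} \tag{8}$$

Thus $U[w]=\mu[w]e^{-\Pi(w)}$ is $D_0$-submultiplicative, and $U[u]U[v]\le D_BU[uv]$ for some finite $D_B$. Choose $0<t\le1$ with $(1+tD_B)^B\le2$, and put $V=R_tU$. Then

$$U[w]\le V[w]\le2^{|w|/B}U[w]. \tag{9}$$

Let $\psi$ be given by Lemma 2. Put $P=P(\psi)$ and $\psi_B=\psi-P$.

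We first show that words can be joined at a cost independent of $B$. Let $m=m_0B$, where $m_0$ is a fixed integer with $m_0\int f\,d\mu\le-2$. Let $\mathcal S$ consist of the words $s$ of length $m$ such that:

* $\Sigma_f(s)\le-B$;
* $\Sigma_f(u)\le B$ for every factor $u$ of $s$;
* $\Sigma_f(u)\le H$ for every prefix and every suffix $u$ of $s$.

The first two conditions have probability tending to one, since $\max_{k\le m}|S_kf-k\int f\,d\mu|=o(m)$ almost surely. In the natural extension, the forward and backward sums of $f$ are almost surely bounded above. So we can fix $H$ such that $\mu(\mathcal S)\ge1/2$ for all large $B$.

For $s\in\mathcal S$ and nonempty $u,v$,

$$\Pi(usv)\le\Pi(u)+\Pi(v)+2H+2r\|f\|.$$

To see this, take an optimal family for $usv$. Discard the factors contained in $s$, and remove the part lying in $s$ from the others. A factor meeting both $u$ and $v$ is split in two. This costs an additional $B$, which is compensated by $\Sigma_f(s)\le-B$.

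Apply this estimate and (3) to the last piece of $u$ and the first piece of $v$ in each term of $V[u]V[v]$. We obtain

$$\sum_{s\in\mathcal S}V[usv]\ge\kappa V[u]V[v], \tag{10}$$

with $\kappa>0$ independent of $B$.

We now use Bowen's counting argument.⁽²⁵⁾ Put $Z_n=\sum_{|w|=n}V[w]$. Then $n^{-1}\log Z_n\to P$, and iteration of Lemma 2 and of (10) gives

$$(D_0+1)^{-1}e^{nP}\le Z_n\le\kappa^{-1}e^{(n+m)P}.$$

By (9), $P\le(\log2)/B$. Since $\Pi$ vanishes on $\mathcal S$, we have $Z_m\ge1/2$, and therefore $e^{2mP}\ge\kappa/2$. Hence $P=O(1/B)$ and $Z_n\asymp e^{nP}$. Here $\asymp$ means that the ratio is bounded above and below independently of $B$ and of all lengths and words.

Give words of length $N$ probabilities proportional to $V$. By Lemma 2 and (10), the probability of finding $w$ at a given place farther than $m$ from both ends is $\asymp V[w]e^{-|w|P}$. Average over the place and let $N\to\infty$ along a subsequence. The limit is an invariant measure with the same bounds. By Lemma 2 and (F2) it is $\mu_B$, so

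$$\mu_B[w]\asymp V[w]e^{-|w|P}.$$

Now (i) follows from Lemma 2, and (ii) follows from (9). Finally, (8) and (9) give

$$-\varepsilon-O(1/B)\le\int(\psi_B-\phi+f)\,d\eta\le O(1/B)$$

for every invariant $\eta$, which is (iii). ■

### 5.3. A Hierarchy of Clocks

**Proposition 3.** Let $\mu$ be a Hölder Gibbs measure, and let the invariant measures $\mu_B$ satisfy (i) and (ii). Fix $0<\delta\le1/4$ and arbitrary positive integers $N_B$. There are a nondecreasing sequence $K_n=o(\Gamma_n)$ and Hölder potentials $\chi_B\in\mathcal Z$, with Gibbs measures $\lambda_B$, such that:

(a) every pair $(\lambda_B,\chi_B)$ satisfies (1) with $a_n=b_n=K_n$;

(b) $\lambda_B[w]\ge(1-3\delta)\mu_B[w]$ whenever $|w|=N_B$;

(c) $\lambda_B\to\mu$ weakly as $B\to\infty$.

The proof occupies this subsection. We use two kinds of clocks. Transient clocks provide the upper bound in (1), and persistent clocks provide the lower bound.

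**5.3.1. Construction.** Enlarge $D$ so that (3) holds for $\mu$. The measure

$$\beta=(1-\delta)\mu_B+\delta\mu$$

is $D'$-submultiplicative with $D'=2D/\delta$. Fix $k_0\ge5$ with $2^{2-k_0}\le\min(\delta,D^{-2})$. Put

$$\theta_k=2^{-k^3},\qquad J_k=\frac{\theta_{k-1}}{\theta_k},\qquad n_k=\frac{\theta_{k_0}}{\theta_k},$$

$$t_k=2^{-k}\theta_k,\qquad\tau_k=3\theta_{k+1},\qquad c_k=\frac{4^kJ_k}{\theta_k}.$$

Since $J_{k+1}=2^{6k}J_k$, for $k\ge k_0$ we have

$$4t_kc_{k-1}\le\tfrac12,\qquad\frac{\tau_k}{t_k}\le\frac1{8J_k},\qquad\tau_kc_k\le\tfrac12,\qquad(n_k+1)(\theta_k+\tau_k)\le\delta. \tag{11}$$

Let $k_1\ge k_0$ be the largest integer with $n_{k_1}\le B$. Choose $k_2\ge k_1$ with $n_{k_2}\ge N_B$. The clocks are ordered as follows:

$$\mathsf P_{k_0}<\mathsf T_{k_0}<\mathsf P_{k_0+1}<\mathsf T_{k_0+1}<\dots<\mathsf P_{k_2}<\mathsf T_{k_2}<\mathsf P_{k_2+1}.$$

Each clock is on or off. To *draw* a clock is to set it on, independently of everything else, with the following probability, and off otherwise:

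* $2^{-k}$ for $\mathsf T_k$;
* $0$ for $\mathsf P_k$ with $k\le k_1$;
* $2^{-k}$ for $\mathsf P_k$ with $k_1<k\le k_2$;
* $1$ for the top clock $\mathsf P_{k_2+1}$.

Let $\pi$ be the resulting product law. Only states of positive $\pi$-probability are used.

At each integer time, every clock of index $k$ tosses an independent coin with success probability $\theta_k$. Among the clocks that are on and have a success, the highest one, if any, *rings*. All lower clocks are then redrawn. The ringing clock is itself redrawn if and only if it is a $\mathsf T$ clock. Notice that lower clocks never influence higher ones.

A ring at time $i$ places a cut between letters $i$ and $i+1$. The pieces between cuts are filled with independent samples of $\beta$.

Let $\nu^s$ be the law of the output when the initial state is $s$, and put $\nu=\sum_s\pi(s)\nu^s$. Let $\nu_k$ and $\tilde\nu_k$ be the analogues of $\nu$ using only the clocks up to $\mathsf T_k$ and up to $\mathsf P_k$, respectively. The laws form a list

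$$\tilde\nu_{k_0},\ \nu_{k_0},\ \dots,\ \nu_{k_2},\ \tilde\nu_{k_2+1}=\nu.$$

The top clock resets the whole state, so the clocks have a unique stationary regime. Let $\lambda=\lambda_B$ be the law of the output in that regime. It is invariant because $\beta$ is, and it is a mixture of the $\nu^s$.

Given the history of the clocks above $\mathsf T_k$, their rings divide the output into independent samples of $\nu_k$. The success probabilities of these clocks add up to at most $\tau_k$. Also, each ring of $\mathsf T_k$ requires both a success and a new draw that sets it on. Therefore, for $\nu'=\nu_k$ and for every later law $\nu'$ in the list,

$$\nu'\le R_{\tau_k}\nu_k,\qquad\nu_k\le R_{t_k}\tilde\nu_k. \tag{12}$$

The first inequality still holds if the initial state of the clocks above $\mathsf T_k$ is prescribed.

**5.3.2. The cost of a restart.** The next estimate controls the sum over all positions of a restart. Summing a bound for each position separately would lose a factor $n_k$.

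**Lemma 3.** Let $k_0\le k\le k_2$, and let $\nu'$ be $\nu_k$ or a later law in the list. For every word $w$,

$$\sum_{\substack{w=uv\\1\le|u|\le n_k,\ |v|\ge1}}\nu'[u]\,\nu'[v]\le c_k\,\nu'[w]. \tag{13}$$

**Proof.** We use induction on $k$. Write $U=\tilde\nu_k$, $t=t_k$ and $J=J_k$. For $|u|\le n_k$, put $z_j(u)=t^jU^{*(j+1)}[u]$. We first prove

$$\sum_j4^jz_j(u)\le8^{J+1}\sum_jz_j(u). \tag{14}$$

If $k=k_0$, then $|u|=1$ and this is clear. Otherwise, call a piece in a cutting of $u$ *short* if it has length at most $n_{k-1}$ and is not the last piece. At most $J+1$ pieces are not short.

Let $U_0$ be the restriction of $U$ to lengths at most $n_{k-1}$. The induction hypothesis gives $U_0*U\le c_{k-1}U$. By (11),

$$U+\sum_{i\ge1}(4t)^iU_0^{*i}*U\le2U.$$

Merge each run of short pieces with the piece that follows it. The last inequality yields

$$\sum_j4^jz_j(u)\le\sum_{j\le J}2^{j+1}4^jz_j(u),$$

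which proves (14).

It follows from (14) that

$$\sum_{j>4J}2^jz_j(u)\le2^{3-J}\sum_jz_j(u)\le\tfrac12\sum_jz_j(u).$$

In particular this tail is at most $\sum_{j\le4J}z_j(u)$. Now (12), the identity $R_{\tau_k}R_t=R_{\tau_k+t}$, and (11) give

$$\nu'[u]\le\sum_j\Big(1+\frac1{8J}\Big)^jz_j(u)\le3\sum_{j\le4J}z_j(u). \tag{15}$$

Fix $j$ and $w=uv$. Consider the event that the output begins with $w$, the $(j+1)$st ring of $\mathsf T_k$ occurs at time $|u|$, and no higher clock has a success up to that time.

The absence of higher successes is independent of the initial draws. So after this ring the state again has the product law, and the continuation has law $\nu'$. The event therefore has probability at least

$$(1-n_k\tau_k)(1-\theta_k)^{n_k}\,t\,z_j(u)\,\nu'[v]\ge\tfrac12\,t\,z_j(u)\,\nu'[v].$$

For fixed $j$, these events are disjoint as $|u|$ varies. Summing and using (15), we bound the left side of (13) by $6(4J+1)t^{-1}\nu'[w]\le c_k\nu'[w]$. ■

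On words of length at most $n_k$, Lemma 3 says that $\nu_k*\nu_k\le c_k\nu_k$. By (11),

$$R_{\tau_k}\nu_k[w]\le2\nu_k[w]\qquad(|w|\le n_k). \tag{16}$$

**5.3.3. Comparison with $\beta$ and $\mu$.** A clock that is off stays off until a higher clock rings. In the stationary regime, a clock of index $k\le k_2$ is therefore on with probability at most $2^{-k}$. All of them are off with probability at least $1-\delta$. By (11), the top clock then stays silent for $n_{k_2}$ steps with probability at least $1-\delta$. Hence

$$\lambda[w]\ge(1-2\delta)\beta[w]\qquad(|w|\le n_{k_2}). \tag{17}$$

This proves (b).

We also have

$$\nu_k[w]\le2D\mu[w]\qquad(k\le k_1,\ |w|\le B). \tag{18}$$

Indeed, put $\nu_{k_0-1}=\beta$ and $\rho_k=\max_{|w|\le B}\nu_k[w]/\mu[w]$, so that $\rho_{k_0-1}\le D$. For $k\le k_1$, the clock $\mathsf P_k$ is always off. Decomposing at the first ring of $\mathsf T_k$ gives

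$$\nu_k[w]\le\nu_{k-1}[w]+2^{-k}\sum_{w=uv}\theta_k(1-\theta_k)^{|u|-1}\nu_{k-1}[u]\,\nu_k[v].$$

By (3), $\rho_k\le\rho_{k-1}+2^{-k}D\rho_{k-1}\rho_k$, that is, $1/\rho_k\ge1/\rho_{k-1}-2^{-k}D$. Summing and using the choice of $k_0$ proves (18).

**5.3.4. The Gibbs inequality.** Put $p_k=2^{-2k^2}$. Every state of the clocks up to $\mathsf T_k$ has $\pi$-probability at least $p_k$.

To bound the probability of a word $wy$, split the piece that straddles the end of $w$. Since $\beta$ is $D'$-submultiplicative,

$$\nu[wy]\le D'\sum_s\Pr(\text{output }w,\ \text{state }s\text{ after time }|w|)\,\nu^s[y]. \tag{19}$$

Each $\nu^s$ is at most $\nu/p_{k_2}$. So $\nu$ is $(D'/p_{k_2})$-submultiplicative, and the same argument applies to $\nu_{k_2}$. With $\theta=\theta_{k_2+1}$,

$$\nu[w]=(1-\theta)^{|w|-1}R_{\theta/(1-\theta)}\nu_{k_2}[w].$$

By Lemma 2, the function $\chi_B(x)=\lim_N\log(\nu[x_1^N]/\nu[x_2^N])$ is Hölder, and

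$$\exp S_n\chi_B(x)=\lim_{N\to\infty}\frac{\nu[x_1^N]}{\nu[x_{n+1}^N]}. \tag{20}$$

Let $|w|=n\le n_{k_2}$, and let $k\ge k_0$ be the least index with $n\le n_k$. We claim that, for every nonempty $y$,

$$\frac{\nu_k[w]}{2c_k}\le\frac{\nu[wy]}{\nu[y]}\le\frac{4D'}{p_k}\,\nu_k[w], \tag{21}$$

$$\min\Big(2^{-k-2}\theta_{k+1},\frac\delta{4D}\Big)\,\nu_k[w]\le\lambda[w]\le\frac2{p_k}\,\nu_k[w]. \tag{22}$$

*Lower bound in (21).* With probability at least $1/2$, no clock above $\mathsf T_k$ has a success in $n$ steps. So $\nu[w]\ge\nu_k[w]/2$. Now use a single term of (13).

*Upper bound in (21).* Write a state as $s=(s',s'')$, where $s''$ describes the clocks above $\mathsf T_k$. Prescribe the list of rings of these clocks in $[1,n]$, with their times and names. The list specifies which draw determines the final state of each of them.

Draws and coins are independent. So the probability of this list together with the final state $s''$ is at most $\pi(s'')$ times the product of the success probabilities in the list. Given the history of these clocks, the pieces are independent samples of $\nu_k$. Summing over lists and using (16), we get

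$$\Pr(\text{output }w,\ \text{state }s\text{ after time }n)\le\pi(s'')(1+\tau_k)R_{\tau_k}\nu_k[w]\le\frac{4\pi(s)}{p_k}\,\nu_k[w].$$

The factor $1+\tau_k$ allows for a ring at time $n$. Insert this in (19).

*Upper bound in (22).* For any initial state $s=(s',s'')$, we have $p_k\nu^s\le\sum_{\bar s}\pi(\bar s)\nu^{(\bar s,s'')}\le R_{\tau_k}\nu_k$. Apply (16) and average over $s$.

*Lower bound in (22).* If $k<k_1$, use (17), (18) and $\beta\ge\delta\mu$. Suppose that $k\ge k_1$. The clock $\mathsf P_{k+1}$ is redrawn only by higher clocks, so in the stationary regime it is on with probability at least $2^{-k-1}$. By (11), with probability at least $2^{-k-2}\theta_{k+1}$ it rings at time zero and no clock above $\mathsf T_k$ has a success in $[1,n]$. On this event the first $n$ letters have law $\nu_k$. This proves the claim.

If $n>n_{k_2}$, put $k=k_2+1$. The top clock restarts the process with probability $\theta_k$ at each step, and we have directly

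$$\theta_k\nu[w]\le\frac{\nu[wy]}{\nu[y]}\le\frac{D'}{p_k}\nu[w],\qquad\theta_k\nu[w]\le\lambda[w]\le\frac{\nu[w]}{p_k}. \tag{23}$$

Combine (20)–(23). The ratio $\lambda[x_1^n]/\exp S_n\chi_B(x)$ and its inverse are at most $C\,2^{O(k^2)}/\theta_k$. Here $C$ depends only on $D$ and $\delta$, and the constant in $O(k^2)$ is absolute.

If $k>k_0$, then $n>n_{k-1}$. Thus $1/\theta_k\le nJ_k/\theta_{k_0}$ and $(k-1)^3\le\log_2n+k_0^3$. So (a) holds with

$$K_n=C'n\exp\big(C''(\log n)^{2/3}\big),$$

where $C',C''$ do not depend on $B$ or $N_B$. For fixed $B$, (23) shows that the ratio is bounded above and below. Hence $\chi_B\in\mathcal Z$ and $\lambda_B$ is its Gibbs measure.

Finally, $k_1\to\infty$ with $B$. By (18) and (22), every weak limit $\eta$ of the $\lambda_B$ satisfies $\eta[w]\le4Dp_k^{-1}\mu[w]=e^{o(|w|)}\mu[w]$. Therefore $h(\eta\mid\mu)=0$, and $\eta=\mu$ by (F2). This proves (c), and completes the proof of Proposition 3. ■

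### 5.4. Choice of a Representative

The constants $K_n$ depend on $\mu$. To iterate the construction we must prevent them from accumulating.

**Lemma 4.** In Proposition 3, let $\mu=\mu_\phi$ with $\phi\in\mathcal Z$ Hölder. Suppose that $(\mu,\phi)$ satisfies (1) with $a_n=b_n=c\Gamma_n$, where $c\ge1$. Let $0<\zeta\le1$. For all large $B$ there is a Hölder potential $\phi'$, cohomologous to $\chi_B$, such that $\|\phi'-\phi\|\le\zeta$ and $(\lambda_B,\phi')$ satisfies (1) with $a_n=b_n=ce^\zeta\Gamma_n$.

**Proof.** By (F2), $(\mu,\phi)$ also satisfies (1) with a constant $G$. Put $Q_n=2GK_n$. Choose successively:

* $\ell_0\ge1$ such that $2GQ_n\le\Gamma_n$ for $n\ge\ell_0$;
* $m$ such that $m^{-1}\log Q_m\le\zeta/(2\ell_0)$;
* $\ell\ge\max(m,\ell_0)$ such that $K_nQ_m^2\le\Gamma_n$ for $n>\ell$.

For large $B$, (c) gives $|\log(\lambda_B[w]/\mu[w])|\le\zeta/2$ whenever $|w|\le\ell$. So $\Delta=\chi_B-\phi$ satisfies $\|S_n\Delta\|\le\log Q_n$ for $n\le\ell$. Define

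$$\phi'=\phi+A_m\Delta.$$

It is cohomologous to $\chi_B$, and $\|\phi'-\phi\|\le\zeta/(2\ell_0)$. We bound the Gibbs ratio of $(\lambda_B,\phi')$ and its inverse in three ranges.

For $n\le\ell_0$, they differ from those of $(\mu,\phi)$ by a factor at most $e^\zeta$.

For $\ell_0<n\le\ell$, we have $\|S_nA_m\Delta\|\le\|S_n\Delta\|\le\log Q_n$. They are therefore at most $2GQ_n\le\Gamma_n$.

For $n>\ell$, we have

$$S_n(\phi'-\chi_B)=\frac1m\sum_{i<m}(S_i\Delta\circ\sigma^n-S_i\Delta),$$

which has norm at most $2\log Q_m$. They are therefore at most $K_nQ_m^2\le\Gamma_n$. ■

## 6. FAILURE OF IDENTIFICATION

Let $\mathcal B$ be the class of B-processes on $\Omega$ that are weak Gibbs with $a_n=b_n=O(\Gamma_n)$. It contains all Hölder Gibbs measures.

A *test* is a sequence of functions $e_n:\mathcal A^n\to[0,1]$. We write $\mu(e_n)=\sum_w\mu[w]e_n(w)$. For $\psi,\phi\in\mathcal Z$, write $\psi\preceq\phi$ if $\int\psi\,d\eta\le\int\phi\,d\eta$ for every invariant $\eta$.

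**Theorem 2.** Let $\psi\preceq\phi^*$ and $\varepsilon>0$. Suppose that a test satisfies $\mu_{\psi'}(e_n)\to1$ for every Hölder $\psi'\in\mathcal Z$ with $\|\psi'-\psi\|_*<\varepsilon$. Then there is $\mu\in\mathcal B$, with potential $\phi$, such that

$$\|\phi-\phi^*\|_*<\varepsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\mu(e_n)=1.$$

**Theorem 3.** Let $F$ be a continuous map from $\mathcal Z$ to a metric space. Suppose that some estimators $F_n(x_1^n)$, possibly randomized, converge in probability to $F(\phi)$ for every $\mu\in\mathcal B$ with potential $\phi$. Then $F$ is constant.

**Corollary 2.** Let $\alpha\ge0$, and consider the ergodic weak Gibbs measures $\mu$ on $\Omega$ with $a_n=b_n=O(n^\alpha)$. Each of the following can be consistently estimated over this class if and only if $\alpha\le1$:

1. the equivalence class of the potential, in $\|\cdot\|_*$;
2. the relative entropy $h(\eta\mid\mu)$, for any fixed ergodic $\eta$, whether $\eta$ is known or observed through an independent sample;
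3. the Rényi entropy $\lim_n\frac1{(1-q)n}\log\sum_{|w|=n}\mu[w]^q$, for any fixed real $q\ne0,1$.

The answer is the same for almost sure convergence and for convergence in probability.

**Remark.** The entropy $h(\mu)$ and the probabilities $\mu[w]$ can always be estimated. This does not conflict with Theorem 3, because they do not extend continuously to all of $\mathcal Z$: a potential may have several equilibrium states.

**Proof of Theorem 2.** Put $\gamma=\varepsilon/10$. Replace $\phi^*$ by the equivalent potential $\psi+A_m(\phi^*-\psi)$ with $m$ large. By (F1), we may then assume $\phi^*\ge\psi-\gamma$ pointwise.

Choose $0<s<1$ with $s\|\phi^*-\psi\|<\gamma/2$. The potential $(1-s)\phi^*+s\psi$ has zero pressure by (F1). Approximate it within less than $s\gamma/2$ by a Hölder $\phi_0\in\mathcal Z$, with Gibbs measure $\mu^{(0)}$. Then $\|\phi_0-\phi^*\|<\gamma$, and

$$0=h(\mu^{(0)})+\int\phi_0\,d\mu^{(0)}\le P(\phi^*)-s\int(\phi^*-\psi)\,d\mu^{(0)}+\frac{s\gamma}2.$$

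Thus $\int(\phi^*-\psi)\,d\mu^{(0)}\le\gamma/2$. Choose $f$, depending on finitely many letters, with $\|f-(\phi^*-\psi-2\gamma)\|\le\gamma$. Then

$$f\ge-4\gamma,\qquad\int f\,d\mu^{(0)}<0.$$

We construct Hölder potentials $\phi_j\in\mathcal Z$, their Gibbs measures $\mu^{(j)}$, and times $m_j>j$. With $\delta_j=2^{-j-3}$, they will satisfy

$$\|\phi_j-\phi^*\|<\gamma,\qquad\int f\,d\mu^{(j)}<0,\qquad\mu^{(j)}(e_{m_i})>1-5\delta_i\quad(i<j). \tag{24}$$

They will also satisfy (1) with constants $C_j\Gamma_n$, where $1\le C_{j+1}\le C_j\exp(2^{-j})$.

Suppose that $\phi_j$ has been constructed. Apply Proposition 2 to $\phi_j$ and $f$. Since $\|\phi_j-f-\psi\|\le4\gamma$, the resulting potentials satisfy $\|\psi_B-\psi\|_*<9\gamma$ for large $B$. By hypothesis, for each such $B$ we can choose $N_B>j$ with $\mu_B(e_{N_B})\ge1-\delta_j$.

Apply Proposition 3 with these $N_B$ and with $\delta=\delta_j$. Then

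$$\lambda_B(e_{N_B})\ge1-4\delta_j.$$

Apply Lemma 4 with $\zeta\le2^{-j}$, and put $\phi_{j+1}=\phi'$, $\mu^{(j+1)}=\lambda_B$ and $m_j=N_B$. The finitely many inequalities in (24) are strict. They are therefore preserved if $\zeta$ is small enough and $B$ is then large enough.

Moreover, $h(\lambda_B)=-\int\phi'\,d\lambda_B$. So the same choices make $\lambda_B$ arbitrarily close to $\mu^{(j)}$ both weakly and in entropy. By (F3), we can also require $\bar d(\mu^{(j+1)},\mu^{(j)})\le2^{-j}$.

The potentials $\phi_j$ converge uniformly to some $\phi\in\mathcal Z$ with $\|\phi-\phi^*\|\le\gamma$. The measures converge to a B-process $\mu$. Passing to the limit in (1) gives constants $C_0e^2\Gamma_n$, so $\mu\in\mathcal B$. Finally, $\mu(e_{m_i})\ge1-5\delta_i$ for every $i$. ■

**Proof of Theorem 3.** We first show that $\psi\preceq\phi^*$ implies $F(\psi)=F(\phi^*)$. Suppose instead that these values are at distance $d>0$. Choose $\varepsilon$ so that, on the $\varepsilon$-balls around $\psi$ and $\phi^*$, the map $F$ stays within $d/4$ of its value at the centre.

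Let $e_n(w)$ be the probability that $F_n(w)$ lies within $d/2$ of $F(\psi)$. By consistency, this test satisfies the hypothesis of Theorem 2. Again by consistency, $\mu(e_n)\to0$ for every $\mu\in\mathcal B$ whose potential is within $\varepsilon$ of $\phi^*$. This contradicts Theorem 2.

Now take any $\psi_1,\psi_2\in\mathcal Z$. The function $\eta\mapsto\max_i\int\psi_i\,d\eta$ is continuous and convex. By (F1), it lies below the lower semicontinuous affine function $-h$. By (F4), there is a continuous $\phi^*$ such that

$$\max_{i=1,2}\int\psi_i\,d\eta\le\int\phi^*\,d\eta\le-h(\eta)$$

for all invariant $\eta$. The left inequality gives $P(\phi^*)\ge0$, and the right one gives $P(\phi^*)\le0$. Thus $\phi^*\in\mathcal Z$ and $\psi_1,\psi_2\preceq\phi^*$. Hence $F(\psi_1)=F(\phi^*)=F(\psi_2)$. ■

**Proof of Corollary 2.** By (1) and (2), the three quantities are the class of $\phi$, the number $-h(\eta)-\int\phi\,d\eta$, and the number $P(q\phi)/(1-q)$. They are continuous on $\mathcal Z$. Each is nonconstant already on the potentials $\phi(x)=\log p(x_1)$, where $p$ is a positive probability vector.

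For $\alpha\le1$, apply Corollary 1. For $\alpha>1$, the class contains $\mathcal B$, and Theorem 3 applies. An independent sample of $\eta$ is a form of randomization, so it is covered by that theorem. ■

## 7. CONCLUSIONS AND PERSPECTIVES

The distinction drawn in ref. 1, between excluding a given wrong potential and identifying the right one, reflects a real obstruction. The relative ergodic theorem survives any subexponential growth of the Gibbs constants. On the scale of powers, identification survives exactly up to exponent one, that exponent included. In particular no estimator of relative entropy, whether based on parsing, on waiting times or on anything else, is consistent for all ergodic weak Gibbs sources.

Two questions remain. First, we have not located the transition between $O(n)$ and $n\exp((\log n)^{3/4})$; the case $a_n=b_n=O(n\log n)$ is not decided here. Second, the range $r(n)$ in Theorem 1 grows too slowly for practical use, and we do not know whether the double logarithm in (5) is necessary at the critical exponent.
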